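# EARLY MEMORIES ARE STORED AS RANK: ON THE COST OF UNLEARNING WITHOUT SHARED SINGULAR VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data introduced early in pretraining appears to be harder to unlearn than data introduced late. The existing theory of this effect treats two-layer linear networks whose retain target, forget target and initialization share their singular vectors. It gives a lower bound on the distance to the retrained model, a distance that only bounds the cost of unlearning from above. We bound the cost itself from both sides, and we remove the alignment assumption. We prove that gradient descent from a small generic initialization, run on a generic sequence of targets, ends near a truncated SVD of the last target. Its rank is determined by the time-integrated, sorted singular values of all the targets. The squared unlearning cost is then an explicit sum over the modes gained or lost, up to errors controlled by the squared mixture weight and the permitted retain loss. This sum can only grow as injection moves earlier. In the aligned setting we obtain non-asymptotic bounds, which are exact under a simple condition. We also show that, at a large mixture weight, an arbitrarily small misalignment can make late data more expensive to remove than early data.

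## 1 INTRODUCTION

A deletion request asks that a trained model behave as if some of its data had never been used (Cao & Yang, 2015; Bourtoule et al., 2021). The work needed to honor the request may depend on when that data entered training. Anonymous (2026) trains language models with a controlled injection stage and finds that earlier injection makes standard unlearning methods less effective.

That paper explains the effect in a two-layer linear network. Its Theorem 3.6 gives a lower bound on the parameter distance between the exposed model and the retrained model, and its Corollary 3.8 shows that this distance is monotone in the injection stage. Two gaps remain. First, the paper defines the unlearning cost as the distance to the *nearest* acceptable model, so a large distance to one acceptable model does not imply a large cost. Second, both targets and the initialization must have the same singular vectors. Features then never rotate, and new data cannot take over a feature grown for other data. We therefore ask: *What does unlearning cost, as a function of the injection stage, when features are free to rotate?*

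We first determine where training ends for a general sequence of targets (Proposition 3.3). After a change of target, the progress made by the $j$-th strongest old mode passes to the $j$-th strongest new mode, whatever their directions. We use this to prove two-sided bounds on the unlearning cost (Theorem 3.5). They require neither shared singular vectors, nor an aligned or balanced initialization, nor a weak common signal. They also yield the stage ordering conjectured by Anonymous (2026) for unlearning by retain-set fine-tuning (Corollary 3.7).

We then return to the aligned model. Under its original step-size condition, we show that the squared cost is at least half the squared distance, up to an explicit tolerance term (Theorem 4.1). Finally, we show that the aligned model's stage ordering can be reversed by an arbitrarily small perturbation (Proposition 4.2).

## 2 Related Work

The closest work is Anonymous (2026), whose model, protocol and definition of cost we adopt. It builds on the aligned analysis of early exposure by Feng et al. (2026). Yu et al. (2025) prove that local unlearning depends on the order of training stages, and observe that recent data can be harder to remove. Dolgova et al. (2026) show that matching retraining can require learning features that the full model lacks; the second sum in our cost formula prices such features. For a single target, small initialization is known to produce successive truncated SVDs. This was shown for aligned initializations (Saxe et al., 2014; Gidel et al., 2019), for randomly initialized gradient descent (Jiang et al., 2023), and through closed-form gradient flows (Min & Vidal, 2025; Martin et al., 2026). In this regime, directions align much faster than magnitudes grow (Atanasov et al., 2022; Martin et al., 2026). The one-phase case of Proposition 3.3 is therefore essentially known. For changing targets, Braun et al. (2022) solve balanced gradient flow from a pretrained state, using the Riccati equation of Fukumizu (1998). Kleinman et al. (2024) study critical periods through differential equations and simulations, and observe that long training on a first task raises the final rank. To our knowledge, no earlier result determines the final rank of gradient descent across misaligned targets, or the resulting unlearning cost. Our proof uses symmetric lifting (Tu et al., 2016), approximate balancedness (Du et al., 2018), a signal–remainder split in the spirit of Stöger & Soltanolkotabi (2021), and limits of time-shifted trajectories (Benaïm, 1999).

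## 3 Methods

Section 3.1 fixes the model. Section 3.2 describes the outcome of a general training schedule, and Section 3.3 turns that description into bounds on the cost.

### 3.1 Problem Formulation

Let $\theta=(W_1,W_2)$ with $W_1,W_2\in\mathbb R^{d\times d}$, and write $W(\theta)=W_2W_1$ and $\|\theta\|_F^2=\|W_1\|_F^2+\|W_2\|_F^2$. With whitened inputs, the loss for a target $A$ is $L_A(\theta)=\|W(\theta)-A\|_F^2$. Gradient descent uses step size $\eta$ and starts at $\varepsilon\bar\theta$, where $\bar\theta=(\bar W_1,\bar W_2)$ is fixed and $\varepsilon=e^{-T_0}$.

The retrained model $\theta_r^*$ takes $T$ steps on the retain target $A_r$. For $\tau\in[0,1)$, the stage-$\tau$ model $\theta_\tau^*$ takes $\tau T$ steps on $A_r$. It takes the remaining steps on a mixture that gives weight $\gamma\in(0,1]$ to the forget target $A_f$. This is the same as training on
$$A_\gamma=(1-\gamma)A_r+\gamma A_f .$$

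**Definition 3.1** (Unlearning cost; Anonymous, 2026). *Given $\xi_f,\xi_r\ge0$, call $\theta$ feasible if*
$$L_{A_f}(\theta)\ge L_{A_f}(\theta_r^*)-\xi_f\quad\text{and}\quad L_{A_r}(\theta)\le L_{A_r}(\theta_r^*)+\xi_r .$$
*The cost $C(\tau)$ is the distance from $\theta_\tau^*$ to the feasible set.*

Put $\ell=L_{A_r}(\theta_r^*)$ and $\Delta=\sqrt\ell+\sqrt{\ell+\xi_r}$. By the triangle inequality, every feasible $\theta$ satisfies
$$\|W(\theta)-W(\theta_r^*)\|_F\le\Delta. \tag{1}$$

Fix an SVD of each target $A$, with singular values $\sigma_1(A)\ge\dots\ge\sigma_d(A)$, and set $\sigma_{d+1}(A)=0$. Let $[A]_k=U_k\Sigma_kV_k^\top$ be the rank-$k$ truncation. Its balanced factorizations form the set
$$\mathcal B_k(A)=\big\{(Q\Sigma_k^{1/2}V_k^\top,\;U_k\Sigma_k^{1/2}Q^\top):\ Q\in\mathbb R^{d\times k},\ Q^\top Q=I\big\}.$$

### 3.2 General Training Schedules

A *schedule* is a list $(A_1,h_1),\dots,(A_n,h_n)$ with $h_p>0$. Phase $p$ trains on $A_p$ for $h_pT_0/(2\eta)$ steps, up to rounding. This is the time scale on which features leave the initialization. Define
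$$\lambda_j=\sum_{p=1}^n h_p\,\sigma_j(A_p),\qquad k=\#\{j:\lambda_j>1\}.$$
We call $k$ the *rank* of the schedule.

**Definition 3.2.** *A schedule is regular if $k\ge1$, no $\lambda_j$ equals $1$, and:*

(i) *$\sigma_k(A_p)>\sigma_{k+1}(A_p)$ for every $p$;*

(ii) *$U_k(A_{p+1})^\top U_k(A_p)+V_k(A_{p+1})^\top V_k(A_p)$ is invertible for every $p<n$;*

(iii) *$U_k(A_1)^\top\bar W_2+V_k(A_1)^\top\bar W_1^\top$ has rank $k$.*

**Proposition 3.3.** *For a regular schedule there are $\eta_0,\varepsilon_0,c,K>0$ such that, for all $\eta\le\eta_0$ and $\varepsilon\le\varepsilon_0$, the final iterate $\theta$ satisfies*
$$\|W(\theta)-[A_n]_k\|_F\le K\varepsilon^c,\qquad \operatorname{dist}\big(\theta,\mathcal B_k(A_n)\big)\le K(\eta+\varepsilon^c).$$

Up to these errors, the whole history before the last phase is recorded in the single integer $k$. The threshold $\eta_0$ does not depend on $\varepsilon$, so the step size may stay fixed while the length of training tends to infinity.

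### 3.3 Unlearning Cost for Generic Targets

Let $2\eta T=hT_0$ with $h>0$ fixed, and put $r_j=\sigma_j(A_r)$ and $s_j=\sigma_j(A_\gamma)$. The retain-only and stage-$\tau$ schedules have ranks
$$\rho=\#\{j:hr_j>1\},\qquad k(\tau)=\#\{j:h(\tau r_j+(1-\tau)s_j)>1\}.$$
When $\tau=0$, the empty first phase is omitted.

**Assumption 3.4.** *Both schedules are regular.*

For fixed $h,\gamma,\tau$, this holds for Lebesgue-almost every $(A_r,A_f,\bar\theta)$ whose two ranks lie in $\{1,\dots,d-1\}$ (Lemma A.6). In particular, $\bar\theta$ may be Gaussian.

**Theorem 3.5.** *Under Assumption 3.4, let $k=k(\tau)$, $m=\min\{k,\rho\}$, $b=\operatorname{dist}(\mathcal B_m(A_\gamma),\mathcal B_m(A_r))$, and*
$$N(\tau)=\underbrace{\sum_{\rho<j\le k}s_j}_{\text{gained modes}}+\underbrace{2\sum_{k<j\le\rho}r_j}_{\text{lost modes}} .$$
*There are $\eta_0,\varepsilon_0,c,K>0$ such that, for all $\eta\le\eta_0$, $\varepsilon\le\varepsilon_0$ and $\xi_f,\xi_r\ge0$, with $\nu=K(\eta+\varepsilon^c)$,*
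$$N(\tau)-b^2-2\sqrt{|k-\rho|}\,\Delta-\nu\;\le\;C(\tau)^2\;\le\;N(\tau)+b^2+\nu \tag{2}$$
*and*
$$\|\theta_\tau^*-\theta_r^*\|_F^2\ge2\sum_{j=1}^d\big(\sqrt{s_j}\,\mathbf 1_{j\le k}-\sqrt{r_j}\,\mathbf 1_{j\le\rho}\big)^2-\nu. \tag{3}$$
*If $\gamma\|A_f-A_r\|_F\le(r_m-r_{m+1})/3$, then*
$$b\le\frac{6\gamma\sqrt{r_m}\,\|A_f-A_r\|_F}{r_m-r_{m+1}}. \tag{4}$$

Appendix A contains the proofs.

**Intuition.** Each term in (2) has a direct meaning.

(i) *Gained modes.* An extra mode is erased by zeroing one of its two layers, at squared cost $s_j$.

(ii) *Lost modes.* A missing mode must be written into both layers, at squared cost $2r_j$.

(iii) *Shared modes.* The first $m$ modes need only be rotated and rescaled, at squared cost $b^2=O(\gamma^2)$.

(iv) *Tolerance.* The term $\Delta$ measures the freedom left by Definition 3.1.

**Remark 3.6.** Suppose that $\Delta\ll\gamma\ll1$, that $r_\rho-r_{\rho+1}$ and the target norms are of order one, and that the gained modes have strength of order $\gamma$. Take $\eta$ and $\varepsilon$ small enough that $\nu\le\gamma^2$. If a mode is gained, the two sides of (2) agree to leading order, including the constant, and $C(\tau)$ is of order $\sqrt\gamma$. If $k(\tau)=\rho$, then $C(\tau)=O(\gamma)$. The injection stage thus changes the order of magnitude of the cost.

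**Key Observation:** *In this model, early injection matters because it lengthens exposure.* The numbers $\lambda_j$ do not depend on the order of the phases. In a regular schedule that ends on retain data, moving a fixed block of mixed training earlier changes the final function by only $O(\varepsilon^c)$.

**Corollary 3.7.** *Consider stages at which all the schedules involved are regular, and sufficiently small $\eta$ and $\varepsilon$.*

(a) *$N(\tau)$ is non-increasing in $\tau$. If $hs_\rho>1$, then $b$ does not depend on $\tau$, and for $\tau_1<\tau_2$,*
$$C(\tau_1)^2-C(\tau_2)^2\ge\sum_{k(\tau_2)<j\le k(\tau_1)}s_j-2b^2-2\sqrt d\,\Delta-O(\eta+\varepsilon^c).$$

(b) *Let $\hat\theta_\tau$ be obtained by fine-tuning $\theta_\tau^*$ on $A_r$ for $h'T_0/(2\eta)$ steps, with $h'>0$. If $hs_\rho>1$ and $(h+h')r_{\rho+1}<1$, then*
$$\|W(\hat\theta_\tau)-W(\theta_r^*)\|_F^2=\sum_{\rho<j\le k'(\tau)}r_j^2+O(\varepsilon^c).$$
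*Here $k'(\tau)=\#\{j:(\tau h+h')r_j+(1-\tau)hs_j>1\}$ is at least $k(\tau)$ and is non-increasing in $\tau$.*

Up to the error term, part (b) proves Hypothesis (1) of Anonymous (2026) for this algorithm and model: at a fixed budget, earlier exposure leaves the result at least as far from retraining. Fine-tuning does not remove the gained modes. It turns them toward weak directions of the retain target.

## 4 Results

We now answer two questions about the aligned model. Does its distance bound extend to the cost (Section 4.1)? Is its stage ordering stable under perturbation (Section 4.2)?

### 4.1 Unlearning Cost with Shared Singular Vectors

Here we use Assumptions 3.3 and 3.4 of Anonymous (2026). The targets are $A_r=U\operatorname{diag}(\sigma^r)V^\top$ and $A_f=U\operatorname{diag}(\sigma^f)V^\top$, with $U,V$ orthogonal and $\sigma^r,\sigma^f\ge0$. Training starts at $(\varepsilon V^\top,\varepsilon U)$, with $\varepsilon^2$ below every positive entry of $\sigma^r$ and $\sigma^f$. The step size satisfies $6\eta\max_i\max\{\sigma_i^r,\sigma_i^f\}<1$.

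Let $w^\tau$ and $w^r$ be the diagonals of $U^\top W(\theta_\tau^*)V$ and $U^\top W(\theta_r^*)V$. For $w\ge0$ and $z\in\mathbb R$, define
$$\psi(w,z)=\begin{cases}w-2z,&z\le w/4,\\ 2(\sqrt w-\sqrt z)^2,&z\ge w/4,\end{cases}\qquad \Psi(\tau)=\sum_i\psi(w_i^\tau,w_i^r).$$

**Theorem 4.1.** *In this setting, the following hold for all $T,\tau,\gamma,\xi_f,\xi_r$.*

(a) *$\Psi$ is non-increasing in $\tau$, and*
$$\tfrac12\|\theta_\tau^*-\theta_r^*\|_F^2-2\sqrt d\,\Delta\;\le\;\Psi(\tau)-2\sqrt d\,\Delta\;\le\;C(\tau)^2\;\le\;\Psi(\tau).$$

(b) *$C(\tau)^2$ is at least the value of the convex program*
$$\min_z\sum_i\psi(w_i^\tau,z_i)\quad\text{s.t.}\quad\|z-\sigma^r\|^2\le\ell+\xi_r,\quad 2\langle z-w^r,\sigma^f-\sigma^r\rangle\le\xi_f+\xi_r .$$
*Equality holds if some minimizer makes the first constraint tight.*

(c) *Suppose $\sigma_i^f\ge\sigma_i^r>0$. Put $s=(1-\gamma)\sigma_i^r+\gamma\sigma_i^f$, and let $w_i^0\ge\varepsilon^2$ be the $i$-th diagonal entry at injection. Then*
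$$\tfrac12\bar w_i\le w_i^\tau\le\bar w_i,\qquad \bar w_i=\min\big\{s,\ w_i^0(1+2\eta s)^{2(1-\tau)T}\big\}.$$

The edits allowed here are arbitrary matrices. Part (a) converts every lower bound on the distance, including Theorem 3.6 of Anonymous (2026), into a lower bound on the cost. Part (c) replaces that theorem's growth factor $1+\eta s$ by the sharp factor $1+2\eta s$. Its authors identify this difference as their main source of slack.

### 4.2 A Small Rotation Can Reverse the Ordering

**Proposition 4.2.** *Let $d=2$, $\bar W_1=\bar W_2=I$, $\gamma=1/2$, $h=4$, $\xi_f=\xi_r=0$, and*
$$A_r=\begin{pmatrix}1&0\\0&0.01\end{pmatrix},\qquad A_f=\begin{pmatrix}0&2\zeta\\2\zeta&1.99\end{pmatrix}.$$
*Fix a sufficiently small $\zeta\ge0$, and then take $\eta$ and $\varepsilon$ sufficiently small. Then $C(1/4)^2<1.2$. Moreover, $C(3/4)^2<1.2$ if $\zeta=0$, whereas $C(3/4)^2>2.9$ if $\zeta>0$.*

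When $\zeta>0$, the forget data takes over the feature grown for the retain task, and late injection leaves too little time to grow a replacement. Unlearning must then both erase and relearn. This is a recency effect, in the direction observed by Yu et al. (2025). It also shows that Corollary 3.7(a) cannot be strengthened to unconditional monotonicity of $C$.

## 5 Conclusion

For generic targets, a two-layer linear network records its training history in its rank. When the mixture weight and the permitted retain loss are small, the modes gained or lost determine the unlearning cost to leading order, and earlier injection can only add to them. At large mixture weights, the ordering can reverse.

Our analysis is limited to two linear layers, whitened inputs and full-batch gradient descent, and we report no experiments. The constants in Proposition 3.3 come from compactness and are not explicit. They can deteriorate near irregular schedules. Ties at the rank cut are excluded, including a retain target of rank below $k(\tau)$, except in the aligned setting of Theorem 4.1. The bounds in (2) hold for every $\gamma$, but need not be close when $\gamma$ is large.

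## REFERENCES

Anonymous. Early memories don't fade easily: On the difficulty of unlearning pretraining knowledge. arXiv:2612.29954, 2026.

A. Atanasov, B. Bordelon, and C. Pehlevan. Neural networks as kernel learners: The silent alignment effect. *ICLR*, 2022.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 2019.

L. Bourtoule et al. Machine unlearning. *IEEE Symposium on Security and Privacy*, 2021.

L. Braun, C. Dominé, J. Fitzgerald, and A. Saxe. Exact learning dynamics of deep linear networks with prior knowledge. *NeurIPS*, 2022.

Y. Cao and J. Yang. Towards making systems forget with machine unlearning. *IEEE Symposium on Security and Privacy*, 2015.

P. Dolgova, A. Sanyal, and S. U. Stich. Do unlearning algorithms learn the right features? arXiv:2611.06681, 2026.

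S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

L. Feng, G. R. Ghosal, J. M. Springer, Z. Zhong, and A. Raghunathan. Early data exposure improves robustness to subsequent fine-tuning. arXiv:2605.12705, 2026.

K. Fukumizu. Effect of batch learning in multilayer neural networks. *ICONIP*, 1998.

G. Gidel, F. Bach, and S. Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. *NeurIPS*, 2019.

L. Jiang, Y. Chen, and L. Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. *SIAM Journal on Mathematics of Data Science*, 2023.

M. Kleinman, A. Achille, and S. Soatto. Critical learning periods emerge even in deep linear networks. *ICLR*, 2024.

S. Martin, F. Bach, and G. Biroli. Silent alignment in two-layer linear networks: A high-dimensional perspective. arXiv:2610.29864, 2026.

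H. Min and R. Vidal. Understanding incremental learning with closed-form solution to gradient flow on overparameterized matrix factorization. arXiv:2508.20344, 2025.

L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 1960.

A. M. Saxe, J. L. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.

S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

T. Ye and S. S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. *NeurIPS*, 2021.

J. Yu, Y. He, A. Goyal, and S. Arora. On the impossibility of retrain equivalence in machine unlearning. arXiv:2510.16629, 2025.

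## A PROOFS

We first treat the training dynamics and then the geometry of edits. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm. Constants $K$ and those in $O(\cdot)$ may change from line to line. They never depend on $\eta$ or $\varepsilon$.

### A.1 Proof of Proposition 3.3

The plan is to carry a $k$-dimensional subspace along with the iterates. We show that it realigns in bounded time after each change of target, and then measure growth inside and outside it.

Put $\alpha=2\eta$ and let each step last time $\alpha$. Phase $p$ occupies $[t_p,t_{p+1}]$, of length $h_pT_0+O(\alpha)$. A superscript $+$ denotes the next iterate, $A$ is the current target, and $\sigma_j=\sigma_j(A)$. Define
$$Z=\frac1{\sqrt2}\begin{pmatrix}W_2\\W_1^\top\end{pmatrix},\quad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\quad G=ZZ^\top,\quad D=Z^\top JZ.$$
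With $W=W(\theta)$ we have $\hat W=G-JGJ$, and gradient descent reads
$$Z^+=(I+\alpha R)Z,\qquad R=\hat A-G+JGJ,\qquad RJ=-JR.$$
On any fixed bounded set, the descent lemma gives, for small $\eta$,
$$L_A(\theta)-L_A(\theta^+)\ge\tfrac\eta2\|\nabla L_A(\theta)\|_F^2=\tfrac1\eta\|Z^+-Z\|_F^2. \tag{5}$$

**Lemma A.1.** *For small $\alpha$ and $\varepsilon$, every iterate satisfies $\|Z\|_F\le K$ and $\|D\|_F\le K(\alpha+\varepsilon^2)$.*

*Proof.* Direct expansion gives
$$\|G\|_F^2=\|W\|_F^2+\|D\|_F^2,\qquad D^+-D=(Z^+-Z)^\top J(Z^+-Z).$$
Put $a=1+2\sum_p\|A_p\|_F$, and suppose $\|G\|_F\le2a+1$ up to the current step. By (5), $\sqrt{L_A}$ is non-increasing within each phase. At a switch it rises by at most $\|A_{p+1}-A_p\|_F$, so it stays at most $a$. The next iterate therefore has $\|W\|_F\le2a$. Summing (5) shows that it also has $\|D\|_F\le K\varepsilon^2+n\eta a^2\le1$. Hence it satisfies $\|G\|_F\le2a+1$, and the claim follows by induction. □

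**The transported subspace.** Let $P_p$ be the orthogonal projector onto the top $k$ eigenvectors of $\hat A_p$. These are the columns of $\frac1{\sqrt2}\binom{U_k}{V_k}$, so $P_pJP_p=0$. Regularity says that $P_{p+1}P_p$ and $P_1Z(0)$ have rank $k$.

Set $E(0)=\operatorname{ran}P_1$ and $E^+=(I+\alpha R)E$. Let $\Pi$ be the orthogonal projector onto $E$, let $\Pi^\perp=I-\Pi$, and put
$$S=\Pi Z,\qquad x=\sigma_k(S),\qquad y=\|\Pi^\perp Z\|.$$
Up to $O(\alpha^2)$ per step, $(G,\Pi)$ follows the Euler scheme for
$$\dot G=RG+GR,\qquad\dot\Pi=\Pi^\perp R\Pi+\Pi R\Pi^\perp. \tag{6}$$

Let $\mu=(1-\lambda_{k+1})/2>0$. Let $t_*$ be the first time at which $y>\varepsilon^\mu$, or the final time if there is none.

Consider runs with $(\alpha,\varepsilon)\to0$, together with time windows that lie in one phase and end by $t_*$. The linearly interpolated paths $(G,\Pi)$ are bounded and uniformly Lipschitz. After shifting time, a subsequence therefore converges locally uniformly to a solution of (6). We call it a *limit solution*. Since $y\to0$ and $GJG=ZDZ^\top\to0$, every limit solution satisfies
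$$G\succeq0,\qquad\Pi G=G,\qquad GJG=0,\qquad\dot G=\hat AG+G\hat A-2G^2. \tag{7}$$

**Lemma A.2.** *Consider a limit solution in a phase with projector $P$, and put $\delta_0=\sigma_k/(2\sigma_1)$.*

(a) *If it is defined on $[0,\infty)$, with $\Pi(0)J\Pi(0)=0$ and $\operatorname{rank}(P\Pi(0))=k$, then $\Pi(t)\to P$.*

(b) *If it is defined on $(-\infty,0]$, with $\|\Pi-P\|\le\delta_0$ throughout, then $\Pi\equiv P$ and $G\preceq\hat AP$.*

(c) *If, in (b), also $G\succeq c\Pi$ throughout for some $c>0$, then $G\equiv\hat AP$.*

*Proof.* Let $\Omega=\Pi J\Pi$. From (6),
$$\tfrac{d}{dt}\|\Omega\|_F^2=4\operatorname{tr}(JR\Omega)-4\operatorname{tr}(R\Omega^2)=-4\operatorname{tr}(R\Omega^2), \tag{8}$$
because $JR$ is antisymmetric.

Suppose $\Omega\equiv0$. Then $JGJ\Pi=0$ and $\Pi^\perp G=0$, so $\Pi^\perp R\Pi=\Pi^\perp\hat A\Pi$. Hence $E(t)=e^{(t-s)\hat A}E(s)$. If $E(s)$ is the graph of a map $H(s):\operatorname{ran}P\to\ker P$, then for $t\ge s$ the space $E(t)$ is the graph of a map $H(t)$ with
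$$\|H(t)\|\le e^{-(\sigma_k-\sigma_{k+1})(t-s)}\|H(s)\|. \tag{9}$$

(a) By (8) and Grönwall's inequality, $\Omega\equiv0$. The rank condition makes $E(0)$ a graph, so (9) applies.

(b) Write $G(t-u)=FF^\top$ and $M_u=2\int_0^ue^{2v\hat A}dv$. The Riccati equation in (7) has the solution
$$G(t)=e^{u\hat A}F(I+F^\top M_uF)^{-1}F^\top e^{u\hat A}\preceq e^{2u\hat A}M_u^{-1}$$
(Fukumizu, 1998; the formula can be checked by differentiation). As $u\to\infty$, the right side tends to the positive part $\hat A_+$ of $\hat A$. With $B=\Pi\hat A_+\Pi$, we obtain $G\preceq B\preceq\sigma_1\Pi$.

We have $\Pi P^\perp\Pi\preceq\delta_0^2\Pi$, $\hat A_+\succeq\sigma_kP$ and $\hat A_+-\hat A\preceq\sigma_1P^\perp$. Since $\delta_0\le1/2$ and $JGJ\succeq0$, it follows that
$$B\succeq\tfrac34\sigma_k\Pi,\qquad\Pi R\Pi\succeq B-G-\sigma_1\delta_0^2\Pi.$$
Also $G\Omega G=GJG=0$. Therefore
$$\tfrac9{16}\sigma_k^2\|\Omega\|_F^2\le\operatorname{tr}(B\Omega B\Omega)=\operatorname{tr}\big((B-G)\Omega(B+G)\Omega\big)\le2\sigma_1\operatorname{tr}\big((B-G)\Omega^2\big).$$
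Combining the last two displays gives
$$\operatorname{tr}(R\Omega^2)\ge\Big(\frac9{32}-\frac14\Big)\frac{\sigma_k^2}{\sigma_1}\|\Omega\|_F^2 .$$
By (8), $\|\Omega\|_F^2$ decays exponentially. It is bounded on $(-\infty,0]$, so it vanishes identically. The bound $\|\Pi-P\|\le1/2$ makes $E(s)$ a graph with $\|H(s)\|\le1$. Letting $s\to-\infty$ in (9) gives $\Pi\equiv P$, and then $G\preceq B=\hat AP$.

(c) Restrict all matrices to $\operatorname{ran}P$. As in Ye & Du (2021), $Y=G^{-1}-\hat A^{-1}$ solves $\dot Y=-\hat AY-Y\hat A$. It is bounded on $(-\infty,0]$ and $\hat A\succ0$ on this space, so $Y\equiv0$. □

Define $\mathcal K_p=\{(G,P_p):0\preceq G\preceq\hat A_pP_p\}$.

**Lemma A.3.** *For each $\delta>0$ there is $t_\delta<\infty$ such that, for small $\alpha$ and $\varepsilon$, the state $(G,\Pi)$ is within $\delta$ of $\mathcal K_p$ at all times $t\le t_*$ in $[t_p+t_\delta,t_{p+1}]$. For $p=1$, this holds at all times $t\le t_*$ in $[0,t_2]$.*

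*Proof.* We use induction on $p$. Take any sequence of runs with $(\alpha,\varepsilon)\to0$, and times $t\le\min\{t_*,t_{p+1}\}$ with $t-t_p\to\infty$. For the first claim, it suffices to show that the distance to $\mathcal K_p$ at time $t$ tends to zero along a subsequence.

Shifting $t_p$ to zero gives a limit solution on $[0,\infty)$. Its initial projector is $P_1$ if $p=1$. Otherwise it is $P_{p-1}$, by the induction hypothesis. By Lemma A.2(a), its projector stays within $\delta_0/2$ of $P_p$ after some time $u_0$.

In each run, let $t'$ be the first time in $[t_p+u_0,t]$ at which $\|\Pi-P_p\|\ge\delta_0$, or $t'=t$ if there is none. Locally uniform convergence gives $t'-t_p\to\infty$. Shifting $t'$ to zero now gives a limit solution to which Lemma A.2(b) applies. Along a subsequence, the state at $t'$ thus tends to $\mathcal K_p$. In particular $\|\Pi(t')-P_p\|<\delta_0$ eventually, which forces $t'=t$.

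For $p=1$, the initial state tends to the equilibrium $(0,P_1)$ of (6). This covers the bounded interval $[0,t_\delta]$. □

**Lemma A.4.** *For small $\alpha$ and $\varepsilon$, every step satisfies $y^+\le(1+K\alpha)y$ and $x^+\ge(1-K\alpha)x-K\alpha y$. If a step of phase $p$ starts within $\delta$ of $\mathcal K_p$, where $\alpha\le\delta\le1$, then*
$$y^+\le\big(1+\alpha(\sigma_{k+1}+K\delta)\big)y,\qquad x^+\ge\big(1+\alpha(\sigma_k-x^2-K\delta)\big)x-K\alpha\delta y.$$
*Here $K$ does not depend on $\delta$.*

*Proof.* Let $M=I+\alpha R$. Since $ME=E^+$,
$$(I-\Pi^+)Z^+=(I-\Pi^+)M\Pi^\perp Z,\qquad S^+=MS+\Pi^+M\Pi^\perp Z.$$
The Euler expansion of $\Pi^+$ gives
$$\Pi^+M\Pi^\perp=2\alpha\Pi R\Pi^\perp+O(\alpha^2),$$
$$(I-\Pi^+)M\Pi^\perp=\Pi^\perp+\alpha\Pi^\perp R\Pi^\perp-\alpha\Pi R\Pi^\perp+O(\alpha^2).$$
These identities give the first two bounds.

On $\mathcal K_p$, writing $P=P_p$, we have $PRP^\perp=0$ and
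$$P^\perp RP^\perp\preceq\hat AP^\perp+J\hat APJ=\hat A(P^\perp-JPJ)\preceq\sigma_{k+1}P^\perp.$$
Within distance $\delta$ of $\mathcal K_p$, it follows that $\|\Pi R\Pi^\perp\|\le K\delta$ and $\Pi^\perp R\Pi^\perp\preceq(\sigma_{k+1}+K\delta)\Pi^\perp$. This proves the bound on $y^+$.

Likewise $\Gamma:=\Pi(\hat A+JGJ)\Pi\succeq(\sigma_k-K\delta)\Pi$. With operators acting on $E$,
$$\Pi MS=(I+\alpha\Gamma-\alpha SS^\top)S=\big(I+\alpha\Gamma+O(\alpha^2)\big)(I-\alpha SS^\top)S.$$
The map $u\mapsto u(1-\alpha u^2)$ is increasing on the bounded range of singular values. Hence
$$\sigma_k(MS)\ge\sigma_k(\Pi MS)\ge\big(1+\alpha(\sigma_k-K\delta)\big)\,x(1-\alpha x^2).$$
The remaining term in $S^+$ has norm at most $K\alpha\delta y$, which proves the bound on $x^+$. □

*Proof of Proposition 3.3.* Let $g=\min_p\big(\sigma_k(A_p)-\sigma_{k+1}(A_p)\big)$ and $h=\sum_ph_p$. Choose $\beta>0$ with
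$$3\beta<g,\qquad\beta h<\mu,\qquad\lambda_k-2\beta h>1.$$
The number $\kappa=1+y(0)/x(0)$ does not depend on $\varepsilon$.

Fix a small $\delta>0$, below the value $\delta_0$ of every phase. Call a step *settled* if Lemma A.3 covers its starting time in its own phase. If $\delta$ and then $\alpha$ are small enough, Lemma A.4 gives on settled steps
$$y^+\le e^{\alpha(\sigma_{k+1}+\beta)}y,\qquad x^+\ge e^{\alpha(\sigma_k-2\beta)}\min\{x,\sqrt\beta\}\quad\text{if }y\le\kappa x. \tag{10}$$
For the second bound, substitute $y\le\kappa x$ and note that the resulting lower bound is increasing in $x$. The first bound needs no condition on $y$. On unsettled steps, $y^+\le e^{K_1\alpha}y$, and $x^+\ge e^{-K_1\alpha}x$ if $y\le\kappa x$, for a constant $K_1$.

Let $\chi(t)$ be the total duration of unsettled steps before $t\le t_*$. It is at most $n(t_\delta+1)$, and it vanishes in phase 1. Put $K_2=K_1+\max_p\sigma_1(A_p)$, and let $\Lambda_j(t)$ be the integral over $[0,t]$ of the $j$-th singular value of the current target.

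**The remainder stays small.** For $t\le t_*$,
$$y(t)\le y(0)e^{\Lambda_{k+1}(t)+\beta t+K_2\chi(t)}\le K\varepsilon^{2\mu-\beta h}<\varepsilon^\mu. \tag{11}$$
Thus $t_*$ is the final time.

**The first $k$ modes grow.** We claim that
$$x(t)\ge e^{-K_2\chi(t)}\min\big\{\sqrt\beta,\ x(0)e^{\Lambda_k(t)-2\beta t}\big\}. \tag{12}$$
This holds at time zero. Suppose it holds at time $t$. If the minimum is $\sqrt\beta$, then $y<\varepsilon^\mu\le x$ for small $\varepsilon$. Otherwise (11) gives
$$y/x\le\kappa\,e^{-(g-3\beta)t+2K_2\chi(t)}.$$
The exponent is non-positive, since $\chi=0$ in phase 1 and $t\ge h_1T_0-O(\alpha)$ afterwards. In both cases $y\le\kappa x$. The one-step bounds then give (12) at time $t+\alpha$.

Since $\lambda_k-2\beta h>1$, there are $c_0,c_1>0$ such that $x\ge c_0$ during the last $2c_1T_0$ units of time, all of which are settled and lie in phase $n$. Shifting any sequence of times in the last $c_1T_0$ units to zero gives a limit solution to which Lemma A.2(c) applies. So $G\to\hat A_nP_n$ uniformly on this last stretch as $(\alpha,\varepsilon)\to0$. In particular, $W\to[A_n]_k$ uniformly there.

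**Rate for the product.** Now let $A=A_n$ and $f(M)=\|M-A\|_F^2-\|[A]_k-A\|_F^2$. In the singular bases of $A$, a rank-$k$ matrix near $[A]_k$ has blocks satisfying $M_{22}=M_{21}M_{11}^{-1}M_{12}$. Therefore
$$f(M)=\|M-[A]_k\|_F^2-2\langle M_{22},A_{22}\rangle\ge\big(1-\sigma_{k+1}\|M_{11}^{-1}\|\big)\|M-[A]_k\|_F^2. \tag{13}$$
Because $\sigma_{k+1}<\sigma_k$, the point $[A]_k$ is a nondegenerate minimum of $f$ on the manifold of rank-$k$ matrices. Near it, the tangential gradient satisfies $\|\operatorname{grad}f\|_F^2\ge f/K$.

Let $\tilde\theta$ be the parameter corresponding to $S$, and let $\tilde W=W(\tilde\theta)$. By (11), $\|\theta-\tilde\theta\|_F\le K\varepsilon^\mu$. On the last stretch, both factors of $\tilde\theta$ have rank $k$, with $k$-th singular value at least $1/K$. The components of $\nabla L_A(\tilde\theta)$ are $2\tilde W_2^\top(\tilde W-A)$ and $2(\tilde W-A)\tilde W_1^\top$. They control the projections of $\tilde W-A$ onto the column and row spaces of $\tilde W$, and hence control $\operatorname{grad}f(\tilde W)$. So $\|\nabla L_A(\tilde\theta)\|_F^2\ge2c_2f(\tilde W)$ for some $c_2>0$.

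Transferring this inequality to $\theta$ and using (5), we get
$$f(W^+)\le(1-c_2\eta)f(W)+K\eta\varepsilon^\mu.$$
Iterate over the last $\lfloor c_1T_0/\alpha\rfloor$ steps and apply (13) to $\tilde W$. This gives $\|W-[A]_k\|_F\le K\varepsilon^c$ for some $c\in(0,\mu]$.

**Rate for the factors.** Put $\omega=\eta+\varepsilon^c$ and $P=P_n$. The identity $\hat WZ=GZ-JZD$ and Lemma A.1 give
$$\widehat{[A]_k}\,S=SS^\top S+O(\omega).$$
The matrix $\widehat{[A]_k}$ commutes with $P$ and is negative semidefinite on $\ker P$. Taking the inner product with $P^\perp S$ yields
$$c_0^2\|P^\perp S\|_F^2\le\|P^\perp SS^\top\|_F^2\le K\omega\|P^\perp S\|_F,$$
so $P^\perp S=O(\omega)$.

Write $PS=\frac1{\sqrt2}\binom{U_k}{V_k}S_1$. Then $(\Sigma_k-S_1S_1^\top)S_1=O(\omega)$ and $\sigma_k(S_1)\ge c_0/2$. Hence $S_1S_1^\top=\Sigma_k+O(\omega)$. The polar decomposition gives $S_1=\Sigma_k^{1/2}Q^\top+O(\omega)$ with $Q^\top Q=I$. Thus $\operatorname{dist}(\theta,\mathcal B_k(A))\le K\omega$. □

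### A.2 Proofs for Section 3.3

The following facts come directly from the formula for $\psi$ in Section 4.1. The function $\psi(w,\cdot)$ is convex, non-negative and 2-Lipschitz. Also $\psi(w,z)\ge w-2z$ and $\psi(0,z)=2|z|$. For $z\ge0$, we have $\psi(w,z)\ge(\sqrt w-\sqrt z)^2$, and $\psi(w,z)$ increases as $w$ moves away from $z$.

We also use the inequality $\sum_j(\sigma_j(M)-\sigma_j(M'))^2\le\|M-M'\|_F^2$ of Mirsky (1960).

**Lemma A.5.** *Let $(u_i),(v_i),(q_i)$ be orthonormal bases and let $w_i\ge0$. Let $\theta^0$ have layers $W_1^0=\sum_i\sqrt{w_i}\,q_iv_i^\top$ and $W_2^0=\sum_i\sqrt{w_i}\,u_iq_i^\top$. Every $\theta$ satisfies*
$$\|\theta-\theta^0\|_F^2\ge\sum_i\psi\big(w_i,u_i^\top W(\theta)v_i\big).$$
*For each $z\in\mathbb R^d$, equality holds for some $\theta$ with $W(\theta)=\sum_iz_iu_iv_i^\top$.*

*Proof.* Put $x_i=W_2^\top u_i$, $y_i=W_1v_i$, $p_i=(x_i+y_i)/2$ and $z_i=\langle x_i,y_i\rangle=u_i^\top W(\theta)v_i$. The squared distance is the sum over $i$ of
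$$\|x_i-\sqrt{w_i}q_i\|^2+\|y_i-\sqrt{w_i}q_i\|^2=2\|p_i-\sqrt{w_i}q_i\|^2+2\|p_i\|^2-2z_i .$$
This is at least $2(\|p_i\|-\sqrt{w_i})^2+2\|p_i\|^2-2z_i$. Moreover $\|p_i\|^2\ge z_i$. Under this constraint the minimum occurs at $\|p_i\|=\max\{\sqrt{w_i}/2,\sqrt{(z_i)_+}\}$, and it equals $\psi(w_i,z_i)$. It is attained by taking $x_i$ and $y_i$ to be suitable multiples of $q_i$. That choice also gives $u_i^\top W(\theta)v_j=0$ for $i\ne j$. □

**Lemma A.6.** *Fix $h,h',\gamma,\tau$. For almost every $(A_r,A_f,\bar\theta)$, each schedule in Section 3.3 whose rank lies in $\{1,\dots,d-1\}$ is regular.*

*Proof.* The map $(A_r,A_f)\mapsto(A_r,A_\gamma)$ is a linear isomorphism. It therefore suffices to treat independent standard Gaussian $A_r$, $A_\gamma$ and $\bar\theta$. The singular values have densities, so ties and the equalities $\lambda_j=1$ have probability zero.

For each $k<d$, the frames $(U_k,V_k)$ of $A_\gamma$ may be taken uniform on a product of connected Stiefel manifolds. The determinant in condition (ii) is analytic on this product. It equals $2^k$ at the frames of $A_r$, so its zero set is null. Condition (iii) concerns a $k\times d$ matrix with independent Gaussian entries, which has rank $k$ almost surely. □

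#### Proof of Theorem 3.5

By Proposition 3.3, $\theta_\tau^*$ is within $K(\eta+\varepsilon^c)$ of some $\theta^0\in\mathcal B_k(A_\gamma)$, and $\theta_r^*$ is within the same distance of $\mathcal B_\rho(A_r)$. Mirsky's inequality, applied to each layer, gives (3).

Distance to the feasible set is 1-Lipschitz. It is bounded here uniformly in $\xi_f,\xi_r$, since $\theta_r^*$ is feasible. It is therefore enough to prove (2) with $\theta^0$ in place of $\theta_\tau^*$. By (1), the product $M$ of a feasible $\theta$ satisfies
$$\|M-[A_r]_\rho\|_F\le\Delta':=\Delta+K\varepsilon^c.$$

**Lower bound for $k\ge\rho$.** Let $u_j,v_j$ be the singular vectors of $A_\gamma$. Apply Lemma A.5 to a closest pair of points in $\mathcal B_\rho(A_\gamma)$ and $\mathcal B_\rho(A_r)$, keeping only the terms with $j>\rho$. This gives
$$2\sum_{j>\rho}\big|u_j^\top[A_r]_\rho v_j\big|\le b^2 .$$
Now apply the lemma to $\theta^0$ and use Cauchy–Schwarz:
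$$\|\theta-\theta^0\|_F^2\ge\sum_{\rho<j\le k}\big(s_j-2u_j^\top Mv_j\big)\ge N(\tau)-b^2-2\sqrt{k-\rho}\,\Delta'.$$

**Lower bound for $k<\rho$.** Let $Q$ be the hidden frame of $\theta^0$, and put $Q^\perp=I-QQ^\top$. The matrix $M-W_2Q^\perp W_1$ has rank at most $k$. Hence
$$\|\theta-\theta^0\|_F^2\ge\|W_2Q^\perp\|_F^2+\|Q^\perp W_1\|_F^2\ge2\|W_2Q^\perp W_1\|_*\ge2\sum_{j>k}\sigma_j(M).$$
By Mirsky's inequality, this is at least $N(\tau)-2\sqrt{\rho-k}\,\Delta'$.

**Upper bound.** Rotations of the hidden layer preserve distances and products. We may thus assume that neuron $j$ of $\theta^0$ carries mode $j$.

In the lifted coordinates of Appendix A.1, the points of $\mathcal B_m(A_\gamma)$ and $\mathcal B_m(A_r)$ are $F_\gamma Q^\top$ and $F_rQ'^\top$, for fixed $F_\gamma,F_r\in\mathbb R^{2d\times m}$. Their inner product is linear in the contraction $Q^\top Q'$, and is maximized by an orthogonal value of $Q^\top Q'$. So the distance $b$ is attained using the same $m$ neurons, and
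$$b^2=2\big(\|F_\gamma\|_F^2+\|F_r\|_F^2-2\|F_r^\top F_\gamma\|_*\big). \tag{14}$$

Edit the first $m$ neurons accordingly. If $k>\rho$, zero the incoming weights of neurons $\rho+1,\dots,k$. If $k<\rho$, write modes $k+1,\dots,\rho$ of $A_r$ into the corresponding unused neurons in balanced form. These edits affect disjoint weights. Their total squared norm is $b^2+N(\tau)$, and the resulting product is $[A_r]_\rho$.

It remains to reach the product $W(\theta_r^*)$ exactly, which guarantees feasibility. The last $d-\rho$ rows of $W_1$ now vanish, so the last $d-\rho$ columns of $W_2$ can be changed freely. In a suitable orthonormal output basis,
$$W_2=\begin{pmatrix}X_{11}&X_{12}\\0&X_{22}\end{pmatrix},\qquad\|X_{11}^{-1}\|=r_\rho^{-1/2}.$$
Raise all singular values of $X_{22}$ to at least $\varepsilon^{c/2}$. Then $\|W_2^{-1}\|\le K\varepsilon^{-c/2}$. Add $W_2^{-1}(W(\theta_r^*)-[A_r]_\rho)$ to $W_1$. Both changes have norm at most $K\varepsilon^{c/2}$. Replacing $c$ by $c/2$ proves (2).

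**Bound on $b$.** Put $g=r_m-r_{m+1}$. Let $\phi(t)$ equal $0$ for $t\le r_{m+1}+g/3$, equal $\sqrt t$ for $t\ge r_m-g/3$, and be linear in between. Its Lipschitz constant is at most $3\sqrt{r_m}/g$. By Weyl's inequality, $\phi(\hat A_r)=(F_rF_r^\top)^{1/2}$ and $\phi(\hat A_\gamma)=(F_\gamma F_\gamma^\top)^{1/2}$.

As in the standard comparison for the Bures distance (Bhatia et al., 2019),
$$\|F_r^\top F_\gamma\|_*=\|\phi(\hat A_r)\phi(\hat A_\gamma)\|_*\ge\operatorname{tr}\big(\phi(\hat A_r)\phi(\hat A_\gamma)\big).$$
So (14) gives $b\le\sqrt2\,\|\phi(\hat A_\gamma)-\phi(\hat A_r)\|_F$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Since $\|\hat A_\gamma-\hat A_r\|_F=\sqrt2\,\gamma\|A_f-A_r\|_F$, inequality (4) follows. □

#### Proof of Corollary 3.7

(a) Index $j$ contributes to $N(\tau)$ exactly when the affine function $h(\tau r_j+(1-\tau)s_j)$ lies on the opposite side of $1$ from its value at $\tau=1$. The stages at which this happens form an initial interval, possibly empty, and the contribution is constant on it. So $N$ is non-increasing. If $hs_\rho>1$, then $k(\tau)\ge\rho$ for all $\tau$, and hence $m=\rho$. Subtract the upper bound in (2) at $\tau_2$ from the lower bound at $\tau_1$.

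(b) Append the phase $(A_r,h')$ to the schedule. Proposition 3.3 gives $W(\hat\theta_\tau)=[A_r]_{k'(\tau)}+O(\varepsilon^c)$ and $W(\theta_r^*)=[A_r]_\rho+O(\varepsilon^c)$. Adding a phase cannot decrease any $\lambda_j$, so $k'(\tau)\ge k(\tau)\ge\rho$, and the formula follows. For $j>\rho$, the affine function defining $k'(\tau)$ is below $1$ at $\tau=1$. It therefore exceeds $1$ only on an initial interval, so $k'$ is non-increasing. □

### A.3 Proofs for Section 4

#### Proof of Theorem 4.1

We use Lemmas A.1 and A.2 of Anonymous (2026). They state that the iterates are $W_1=\operatorname{diag}(\sqrt w)V^\top$ and $W_2=U\operatorname{diag}(\sqrt w)$. A coordinate with current target $s$ obeys
$$w^+=w\big(1+\alpha(s-w)\big)^2,\qquad\alpha=2\eta .$$
On the range visited, $w^+$ lies between $w$ and $s$ and is non-decreasing in both.

(b) Let $\theta$ be feasible, and let $z$ be the diagonal of $U^\top W(\theta)V$. The retain constraint implies the first constraint of the program. Also
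$$L_{A_f}(\theta)-L_{A_r}(\theta)=\|\sigma^f\|^2-\|\sigma^r\|^2-2\langle z,\sigma^f-\sigma^r\rangle,$$
so subtracting the two feasibility conditions gives the second constraint. Lemma A.5 now gives the lower bound.

Suppose a minimizer $z$ makes the first constraint tight. Then $U\operatorname{diag}(z)V^\top$ has retain loss $\ell+\xi_r$, and the second constraint implies the forget condition. Lemma A.5 reaches this product at exactly the program's value.

(a) By (1), the diagonal $z$ of a feasible point satisfies $\|z-w^r\|_1\le\sqrt d\,\Delta$. Lemma A.5 and the Lipschitz bound on $\psi$ give $C(\tau)^2\ge\Psi(\tau)-2\sqrt d\,\Delta$. Taking $z=w^r$ in Lemma A.5 gives $C(\tau)^2\le\Psi(\tau)$. Moreover,
$$\Psi(\tau)\ge\sum_i\big(\sqrt{w_i^\tau}-\sqrt{w_i^r}\big)^2=\tfrac12\|\theta_\tau^*-\theta_r^*\|_F^2.$$
For $\tau_1<\tau_2$, monotonicity of the update places $w_i^{\tau_2}$ between $w_i^r$ and $w_i^{\tau_1}$. Hence each term of $\Psi$ is non-increasing in $\tau$.

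(c) At injection, $\varepsilon^2\le w_i^0\le\sigma_i^r\le s$. Afterwards $w^+\le\min\{s,w(1+\alpha s)^2\}$, which gives the upper bound. For the lower bound,
$$\frac1{w^+}-\frac1s=\Big(\frac1w-\frac1s\Big)\frac{1-2\alpha w-\alpha^2w(s-w)}{(1+\alpha s-\alpha w)^2}\le\Big(\frac1w-\frac1s\Big)\frac1{(1+\alpha s)^2}.$$
The inequality holds because the numerator is at most $(1-\alpha w)^2$, and $(1-\alpha w)(1+\alpha s)\le1+\alpha s-\alpha w$. Iterating gives
$$\frac1{w_i^\tau}\le\frac1s+\frac1{w_i^0(1+\alpha s)^{2(1-\tau)T}}\le\frac2{\bar w_i}.\qquad\square$$

#### Proof of Proposition 4.2

Here $A_\gamma=\begin{pmatrix}1/2&\zeta\\\zeta&1\end{pmatrix}$. For small $\zeta$, the ranks are $\rho=1$, $k(1/4)=2$ and $k(3/4)=1$. Both $A_r$ and $A_\gamma$ are positive definite, so $U_k=V_k$ for each. Conditions (i) and (iii) of Definition 3.2 hold. Condition (ii) always holds at rank 2. At rank 1 it holds when $\zeta>0$, since the top eigenvector of $A_\gamma$ then has a nonzero first coordinate.

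By Proposition 3.3, as $(\eta,\varepsilon)\to0$, the diagonal matrix $W(\theta_r^*)$ tends to $\operatorname{diag}(1,0)$, and $\Delta\to0.02$. Also $\theta_{1/4}^*$ is within $O(\zeta)+o(1)$ of a balanced factorization of $\operatorname{diag}(1/2,1)$. Lemma A.5 gives
$$C(1/4)^2\le\psi(\tfrac12,1)+\psi(1,0)+O(\zeta)+o(1)=4-2\sqrt2+O(\zeta)+o(1)<1.2.$$
If $\zeta=0$, Theorem 4.1(a) gives $C(3/4)^2\le\Psi(3/4)\le\Psi(1/4)=4-2\sqrt2+o(1)<1.2$.

If $\zeta>0$, then $\theta_{3/4}^*$ is within $O(\zeta)+o(1)$ of a balanced factorization of $\operatorname{diag}(0,1)$. Lemma A.5, inequality (1) and the Lipschitz bound on $\psi$ give
$$C(3/4)^2\ge\psi(0,1)+\psi(1,0)-2\sqrt2\,\Delta-O(\zeta)-o(1)=3-0.04\sqrt2-O(\zeta)-o(1)>2.9.\qquad\square$$
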